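# How fine can the grid be? The accuracy of Expected Threat player ratings in football

Claude

*Autonomous unpublished manuscript*

## Abstract

Football clubs use the Expected Threat model to rate players by adding up the fitted values of their actions. Existing guidance on the number of grid cells $M$ controls the error in the worst cell, and leads to grids with $M$ of order $\sqrt N$ for $N$ events. In this study, the ratings themselves are analyzed when the same events are used for fitting and for rating. For every grid, sample size and absorbing Markov chain, the bias of a rating is found exactly: the contribution of each cell is shrunk by an explicit factor. The variance is at most 12 times an effective number of actions, however many cells there are and however long possessions last. Consequently, the ordinary rating separates better players from worse ones as long as $M$ is of smaller order than $N^2$, even when almost all cells are empty. A lower bound shows that, in the worst case, no method does better by more than a constant factor. The same threshold is proved for a smooth game on a continuous pitch. Finally, the results are turned into a bias correction and a rule of thumb.

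## 1 Introduction

The Expected Threat model [1, 2] assigns a scoring probability to each cell of a grid on the pitch, and values an action by the change in this probability. For scouting, these action values are summed per player and the totals are compared [3]. When a club has little data, it is natural to fit the model on the same matches in which the players are rated.

Van Arem, Söhl, Bruinsma and Jongbloed [4] studied how the number of cells $M$ should depend on the number of events $N$. They bounded the maximal error over the cells by a quantity of order $M\sqrt{\log(M)/N}$, and observed an error of order roughly $M/\sqrt N$ in simulations. Their rule of thumb allows 130 cells for four league seasons. However, the maximal error does not determine the accuracy of a rating. Errors in different cells may cancel, and each action also influences the values against which it is judged.

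Earlier results on such quantities mostly keep the model size fixed. Cheikhi and Russo [5] studied the asymptotic variance of differences of fitted values. Farias et al. [6] proved a central limit theorem for the closely related Differences-in-Q's estimator, with a variance bound that depends on the mixing rate and the rarest state. Guan, Zhou and Wang [7] studied the reuse of training data in player metrics, and found its effect to be small for league-level models of fixed dimension.

A growing number of cells is understood when every possession consists of one action. The rating is then the numerator of the Mantel–Haenszel statistic [8], whose usefulness in sparse strata is classical [9]. In that setting, Zeng et al. [10] obtained a squared error of order $1/N+M/N^2$ for homogeneous effects. Their strata are conditionally independent. In football, the fitted values are coupled through a random system of $M$ equations, and the ball can return to a cell it has left.

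The aim of this study is to determine how fine the grid can be before the ratings fail. The answer consists of an exact bias formula, a variance bound and a matching lower bound, all valid at finite sample sizes and for possessions of any length.

## 2 Expected Threat

As in [4], football is modeled as a Markov chain on $M$ cells, with two terminal states, *goal* and *loss*. To include players, the transitions are labeled. There are finitely many action types $e$. Each has an origin cell $e^-$, a destination $e^+$ (a cell or a terminal state), and further attributes such as the acting player. In cell $s$, a type $e$ with $e^-=s$ is drawn with probability $P(e)$, independently of the past.

A possession starts from a fixed distribution and is assumed to end almost surely from every cell. Its length then has geometric tails. This assumption is weaker than the condition $\|T\|_\infty<1$ on the transition matrix in [4]. The data consist of $n\ge2$ independent possessions, and $Y_i\in\{0,1\}$ indicates whether possession $i$ ends in a goal.

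Write $v(s)=xT(s)$ for the probability of scoring from $s$, with $v(\text{goal})=1$ and $v(\text{loss})=0$, and put $\Delta v(e)=v(e^+)-v(e^-)$. Let $C_e$ be the number of observed actions of type $e$, and let $C_s=\sum_{e^-=s}C_e$. The usual estimate $\hat v=\widehat{xT}$ replaces probabilities by observed frequencies. It has the same terminal values as $v$ and solves

$$\sum_{e^-=s}C_e\,\Delta\hat v(e)=0\qquad\text{for every cell with } C_s>0. \tag{1}$$

The solution is unique, because an observed path leads from every occupied cell to a terminal state. Values in empty cells are never needed.

For fixed real weights $a(e)$, the *rating* is

$$\hat R=\sum_e a(e)\,C_e\,\Delta\hat v(e).$$

The rating of a player is obtained when $a$ is the indicator of that player's actions. Other weights give the difference between two players, or credit only completed passes.

The following quantities describe a cell $s$. Cells that cannot be reached are discarded.

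- $p_s$ is the probability that a possession visits $s$.
- $N_s=EC_s$ is the expected number of events in $s$, and $N=\sum_sN_s$.
- $G_s=N_s/(np_s)$ is the mean number of actions from $s$ in a possession that visits $s$, and $G=\max_sG_s$.
- $\tau_s^2$ is the variance of $a(e)$, and $\gamma_s$ is the covariance of $a(e)$ and $v(e^+)$, for one action $e$ from $s$.

If the true values $v$ were used, the rating would have mean $\sum_sN_s\gamma_s$. Define the *shrinkage factor* and the *effective number of actions* by

$$\rho_s=1-\frac{1-(1-p_s)^n}{np_s},\qquad V=\sum_s\rho_sN_s\tau_s^2 .$$

**Theorem 1.** *For every chain, every choice of weights and every $n\geq2$,*

$$E\hat R=\sum_s\rho_sN_s\gamma_s\qquad\text{and}\qquad \operatorname{Var}(\hat R)\le 12\,V.$$

*Moreover, if $\tau_s^2\ge\tau^2$ in all cells, then $V\ge\tau^2N^2/(N+4GM)$.*

Thus, the expected contribution of a cell is multiplied by a factor in $(0,1)$ that depends only on $n$ and $p_s$. Poor estimates elsewhere on the pitch add no bias to it. On a very fine grid the signal becomes small, but the variance bound shrinks by the same factors.

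Consider a player who takes a share $\pi_s$ of the actions in $s$. Let the *advantage* $\delta_s$ be the mean of $v(e^+)$ over this player's actions from $s$, minus the corresponding mean for the other players. Then $\tau_s^2=\pi_s(1-\pi_s)$ and $\gamma_s=\tau_s^2\delta_s$. If $\delta_s\ge\delta>0$ and $\tau_s^2\ge\tau^2>0$ in all cells, then $E\hat R\ge\delta V$, and Chebyshev's inequality gives

$$P(\hat R\le0)\le\frac{12}{\delta^2V}\le\frac{12}{\delta^2\tau^2}\left(\frac1N+\frac{4GM}{N^2}\right). \tag{2}$$

The case $\delta_s\le-\delta$ is symmetric. Two players with equal shares can be compared in the same way, by taking the difference of their indicators. Under the assumption in [4], $G\le1/(1-\|T\|_\infty)$.

According to (2), advantages of order $V^{-1/2}$ can be detected. The next theorem shows that no method improves on this order in the worst case, for short or long possessions.

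**Theorem 2.** *Let $n\ge2$ and $k,\ell\ge1$ be integers, and let $0<\delta\le1/(27\ell)$. There are two finite families of chains with a designated player, such that $\delta_s\ge\delta$ everywhere in the first family and $\delta_s\le-\delta$ everywhere in the second. All these chains have the same value of $V$, and satisfy*

$$M=k(2\ell-1),\qquad 0.9\,\ell^2\le N/n\le\ell^2,\qquad \tfrac14\le\pi_s\le\tfrac34 .$$

*Every rule that decides from the data between the two families errs, for at least one chain, with probability at least $\frac12-77\,\delta\sqrt V$. For $\ell=1$, it also holds that $V\le N^2/(8M)$.*

These two theorems assume a Markov chain on the chosen grid. One can instead fix a game on a continuous pitch and refine the grid, in which case the sequence of cells need not be Markov.

Let the pitch be the unit square. From position $x$, let the pair $(a,y)$ be drawn independently of the past, where $a\in\{0,1\}$ indicates that the player acts and $y$ is the next position or a terminal state. Assume that this pair has a positive density $f(x;a,y)$, with respect to area on the pitch and counting measure otherwise. Call the game *smooth* if $\log f$ is Lipschitz in the positions $x$ and $y$, and the starting position has a density with a Lipschitz logarithm. The scoring probability $v(x)$ and the advantage $\delta(x)$ are defined as before.

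**Theorem 3.** *Fix a smooth game with $\delta(x)>0$ for all $x$. Compute $\hat R$ on a grid of $M$ equal squares, and let $n\to\infty$ and $M\to\infty$.*

1. *If $M/N^2\to0$, then $P(\hat R>0)\to1$.*
2. *If $M/N^2\to\infty$, then $P(\hat R=0)\to1$.*

## 3 Methods

On a fine grid the fitted transition matrix is far from the true one, so it cannot be treated as a small perturbation. Instead, the rating is written as the conditional expectation of a statistic that does not involve (1). This statistic is then analyzed one possession at a time.

Let $L_{ie}$ be the number of actions of type $e$ in possession $i$. Put $L_{is}=\sum_{e^-=s}L_{ie}$ and $I_{is}=\mathbf 1\{L_{is}>0\}$. Let $K_s=\sum_iI_{is}$ be the number of possessions that visit $s$, and let $\bar Y_s$ be the fraction of these that score (zero if $K_s=0$). Let $\xi(e)$ be $a(e)$ minus the true mean weight of an action from $e^-$. Define

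$$S=\sum_i\sum_e\xi(e)\,L_{ie}\,(Y_i-\bar Y_{e^-}).$$

The first lemma is an elementary tool. Conditioning outcome averages on transition counts is the approach of Grünewälder and Obermayer [11], and exchanging pieces of paths is familiar from Diaconis and Freedman [12].

**Lemma 1.** *With $C=(C_e)_e$, it holds that $\hat R=E[S\mid C]$.*

*Proof.* Put $u(s)=E[\bar Y_s\mid C]$, with $u=v$ at the terminal states. Fix an occupied cell $s$. Cut each possession that visits $s$ into a head and a tail, just before its last action from $s$. No tail returns to $s$. Permuting the tails among these possessions therefore gives a data set with the same heads, the same $C$, the same $\bar Y_s$ and the same probability. Conditionally on the orbit of the data under these permutations, each visiting possession thus scores with probability $\bar Y_s$.

The numbers $L_{is}$ are determined by the heads, and so are the numbers $L_{ie}$ with $e^+=s$. Since $s$ was arbitrary,

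$$E\Big[\sum_iL_{ie}Y_i\,\Big|\,C\Big]=C_e\,u(e^+),\qquad E\Big[\sum_iL_{is}Y_i\,\Big|\,C\Big]=C_s\,u(s). \tag{3}$$

The first identity also holds, trivially, when $e^+$ is terminal. Summing it over $e^-=s$ and comparing with the second shows that $u$ solves (1). Hence $u=\hat v$ on the occupied cells, and (3) gives $E[S\mid C]=\sum_e\xi(e)C_e\Delta\hat v(e)$. This equals $\hat R$ by (1), because $a(e)-\xi(e)$ depends only on $e^-$. ∎

Next, consider one possession and drop the index $i$. Put $d_s=N_s/n=p_sG_s$. For a fixed vector $\beta\in\mathbb R^M$, define

$$A(\beta)=\sum_e\beta_{e^-}\,\xi(e)L_e,\qquad Z(\beta)=\sum_s\beta_sG_s\gamma_sI_s,\qquad \|\beta\|^2=\sum_sd_s\tau_s^2\beta_s^2 .$$

The last inequality in the following lemma is what keeps the length of a possession out of Theorem 1.

**Lemma 2.** *It holds that*

$$EA(\beta)=0,\qquad EA(\beta)^2=\|\beta\|^2,\qquad E[YA(\beta)]=EZ(\beta)=\sum_s\beta_sd_s\gamma_s,\qquad EZ(\beta)^2\le\|\beta\|^2 .$$

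*Proof.* Let $X_t$ be the state after $t$ actions and $\mathcal F_t$ the history up to that time. Terminal states are absorbing, and all quantities with a cell subscript are set to zero there.

The variable $A(\beta)$ is a sum of martingale differences, and an action from $s$ contributes conditional variance $\beta_s^2\tau_s^2$. This gives the first two claims. Since $E[Y\mid\mathcal F_t]=v(X_t)$, an action from $s$ contributes $\beta_s\gamma_s$ to $E[YA(\beta)]$. Together with $EI_s=p_s$, this gives the third.

For the last claim, put $\varphi_s=|\beta_s\gamma_s|$ and $H=\sum_s\varphi_sL_s=\sum_t\varphi_{X_t}$. For $r\ne s$, let $h_{sr}$ be the probability of reaching $r$ from $s$. By the Markov property,

$$E[L_sL_r]=d_sh_{sr}G_r+d_rh_{rs}G_s=G_sG_r(p_sh_{sr}+p_rh_{rs})\ge G_sG_r\,E[I_sI_r].$$

Jensen's inequality gives $EL_s^2\ge G_s^2\,EI_s$. Expanding the squares now shows that $EZ(\beta)^2\le EH^2$.

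The bound on $EH^2$ uses a standard argument for BMO martingales (compare [13]). Let $\sigma_s^2$ be the variance of $v(e^+)$ for an action from $s$, so that $\varphi_s\le|\beta_s|\tau_s\sigma_s$. Because $v(X_t)$ is a martingale with limit $Y$,

$$E\Big[\sum_{t\ge j}\sigma_{X_t}^2\,\Big|\,\mathcal F_j\Big]=\operatorname{Var}(Y\mid\mathcal F_j)\le\tfrac14 .$$

Put $H_t=E[H\mid\mathcal F_t]$, $m_t=\max_{j\le t}H_j^2$ and $m_{-1}=0$. Then

$$E\sum_t\sigma_{X_t}^2H_t^2\le E\sum_j(m_j-m_{j-1})\sum_{t\ge j}\sigma_{X_t}^2\le\tfrac14E\sup_tH_t^2\le EH^2,$$

where the last step is Doob's $L^2$ inequality. By the Cauchy–Schwarz inequality,

$$EH^2=E\sum_t\varphi_{X_t}H_t\le\|\beta\|\Big(E\sum_t\sigma_{X_t}^2H_t^2\Big)^{1/2}\le\|\beta\|\,(EH^2)^{1/2}.$$

Since $EH^2$ is finite, $EH^2\le\|\beta\|^2$. ∎

Two leave-one-out inequalities control the dependence between possessions. All variables below are square-integrable functions of the data. The Efron–Stein inequality [14, Theorem 3.1] states that $\operatorname{Var}(W)\le\sum_iE(W-W^{(i)})^2$ whenever $W^{(i)}$ does not depend on possession $i$. The second inequality is a standard device in the study of leave-one-out estimates (compare [15]).

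**Lemma 3.** *Suppose that $U_i$ and $U_i^{(l)}$, for $l\ne i$, have conditional mean zero given all possessions other than $i$. Suppose also that $U_i^{(l)}$ does not depend on possession $l$. Then*

$$E\Big(\sum_iU_i\Big)^2\le\sum_i\Big(EU_i^2+\sum_{l\ne i}E\big(U_i-U_i^{(l)}\big)^2\Big).$$

*Proof.* For $i\ne l$, the products $U_i^{(l)}U_l$, $U_iU_l^{(i)}$ and $U_i^{(l)}U_l^{(i)}$ have mean zero. Hence $E[U_iU_l]=E[(U_i-U_i^{(l)})(U_l-U_l^{(i)})]$. Apply $xy\le(x^2+y^2)/2$ and sum. ∎

## 4 Results

### 4.1 Bias and variance of the rating

*Proof of Theorem 1.* Put $\eta_i=2Y_i-1$, and define

$$K_{is}=\sum_{l\ne i}I_{ls},\qquad b_{is}=\frac{K_{is}}{K_{is}+1},\qquad q_{is}=\frac{\sum_{l\ne i}I_{ls}\eta_l}{K_{is}+1}.$$

The vectors $b_i$ and $q_i$ are independent of possession $i$, and $|q_{is}|\le b_{is}$. Since $K_{is}\sim\operatorname{Bin}(n-1,p_s)$, it holds that $E[1/(K_{is}+1)]=(1-(1-p_s)^n)/(np_s)$. Therefore $Eb_{is}=\rho_s$.

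Let $A_i$ and $Z_i$ be the variables of Lemma 2 for possession $i$, and put

$$\Phi_i(b,q)=\tfrac12\eta_iA_i(b)-\tfrac12A_i(q)-Z_i(b).$$

This expression is linear in $(b,q)$. For fixed vectors, Lemma 2 and Minkowski's inequality give

$$E\Phi_i(b,q)=0,\qquad E\Phi_i(b,q)^2\le\big(\tfrac32\|b\|+\tfrac12\|q\|\big)^2\le3\|b\|^2+\|q\|^2. \tag{4}$$

If possession $i$ visits $s$, then $Y_i-\bar Y_s=(b_{is}\eta_i-q_{is})/2$. Consequently,

$$S=\sum_iU_i+W,\qquad U_i=\Phi_i(b_i,q_i),\qquad W=\sum_iZ_i(b_i)=\sum_sG_s\gamma_s(K_s-1)_+ .$$

*The mean.* By (4), each $U_i$ has conditional mean zero given the other possessions. Lemmas 1 and 2 then give $E\hat R=EW=\sum_s\rho_sN_s\gamma_s$.

*The variance of $W$.* Deleting possession $i$ changes $W$ by $Z_i(\beta)$, where $\beta_s=\mathbf 1\{K_{is}\ge1\}$. This vector is independent of possession $i$, and $\beta_s^2\le2b_{is}$. The Efron–Stein inequality and Lemma 2 give $\operatorname{Var}(W)\le2V$.

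*The variance of $\sum_iU_i$.* By (4),

$$EU_i^2\le4\sum_sd_s\tau_s^2\,Eb_{is}^2. \tag{5}$$

For $l\ne i$, let $b'$ and $q'$ be the vectors $b_i$ and $q_i$ recomputed without possession $l$. Put $U_i^{(l)}=\Phi_i(b',q')$. These variables satisfy the conditions of Lemma 3.

The vectors change only in cells visited by possession $l$. In such a cell, with $K=K_{is}\ge1$,

$$b_{is}-b'_s=\frac1{K(K+1)},\qquad |q_{is}-q'_s|=\frac{|\eta_l-q_s'|}{K+1}\le\frac{2-1/K}{K+1}.$$

It follows that

$$3(b_{is}-b'_s)^2+(q_{is}-q'_s)^2\le\frac{4-4/K+4/K^2}{(K+1)^2}\le\frac4{(K+1)^2}.$$

Exactly $K$ possessions $l\ne i$ visit $s$, and $K/(K+1)^2=b_{is}(1-b_{is})$. Applying (4) conditionally to the differences therefore yields

$$\sum_{l\ne i}E\big(U_i-U_i^{(l)}\big)^2\le4\sum_sd_s\tau_s^2\,E[b_{is}(1-b_{is})]. \tag{6}$$

The right-hand sides of (5) and (6) add up to $4V/n$. By Lemma 3, $\operatorname{Var}(\sum_iU_i)\le4V$. Since conditional expectation does not increase variance,

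$$\operatorname{Var}(\hat R)\le\operatorname{Var}(S)\le(2+\sqrt2)^2\,V\le12\,V.$$

*The size of $V$.* Put $\lambda_s=(n-1)p_s$. Then $\rho_s=\lambda_sE[1/(K'+2)]$ with $K'\sim\operatorname{Bin}(n-2,p_s)$. Using Jensen's inequality for the lower bound,

$$\frac{\lambda_s}{\lambda_s+2}\le\rho_s\le\frac{\lambda_s}2. \tag{7}$$

As $\lambda_s\ge N_s/(2G)$, this gives $\rho_sN_s\ge N_s^2/(N_s+4G)$. The right-hand side is convex in $N_s$, so its sum over the cells is at least $N^2/(N+4GM)$. ∎

### 4.2 Optimality of the rating

The lower bound uses hidden signs that make a single observation uninformative, an idea used by Robins et al. [16] for independent observations. A random walk extends it to long possessions.

*Proof of Theorem 2.* The cells form $k$ lanes, each with integer positions $-\ell<j<\ell$. A possession starts at position $0$ of a uniformly chosen lane. Each lane has a sign $\zeta=\pm1$, which determines the share $\pi$ of the player by $\pi/(1-\pi)=3^{\zeta/\ell}$. The player moves the ball from $j$ to $j+1$, and the others move it to $j-1$. A move onto $B\ell$, where $B=\pm1$, is a shot that ends the possession. It scores with probability

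$$\tfrac12\big(1+\theta(B-2\zeta)\big).$$

The two families have $\theta=9\ell\delta$ and $\theta=-9\ell\delta$, and each contains all choices of the signs. The probabilities are valid because $|\theta|\le1/3$.

*Advantage.* Let $w_j$ be the probability that $B=1$, starting from $j$, with $w_{-\ell}=0$ and $w_\ell=1$. The $2\ell$ increments of $w$ sum to one and form a geometric sequence with ratio $3^{-\zeta/\ell}$. Any two differ by a factor below 9, so each is at least $1/(18\ell)$. The advantage at $j$ is $\theta(w_{j+1}-w_{j-1})$. It has the sign of $\theta$ and absolute value at least $\delta$.

*Effective number of actions.* The gambler's ruin formula gives $P(B=\zeta)=3/4$. By Wald's identity, the mean length of a possession is

$$\frac Nn=\frac{\ell}{2\tanh(\log(3)/(2\ell))}\in\big[\ell^2/\log 3,\ \ell^2\big].$$

Every cell has $p_s\ge1/(4k)$. The shrinkage factor equals $1-n^{-1}\sum_{j=0}^{n-1}(1-p)^j$, which is increasing and concave in $p$ and vanishes at $p=0$. If $\rho$ is its value at $p=1/k$, then $\rho_s\ge\rho/4$. Since $\tau_s^2\ge3/16$,

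$$V\ge\frac\rho4\cdot\frac3{16}\cdot0.9\,n\ell^2\ge\frac{\rho n\ell^2}{24}. \tag{8}$$

The value of $V$ does not depend on $\theta$, and by reflection it does not depend on the signs. For $\ell=1$, (7) gives $V\le N^2/(8M)$.

*Information in the data.* Draw the signs independently and uniformly, and let $Q_\theta$ be the resulting law of the data. A path of $t$ steps from $0$ to $B\ell$ has probability $(\pi(1-\pi))^{t/2}3^{\zeta B/2}$. Given $B$, the path is therefore independent of $\zeta$ and of the outcome $\eta=2Y-1$, and its law does not involve $\theta$. Given $\zeta$, the pair $(B,\eta)$ has probabilities

$$\tfrac14\big(1+\tfrac12\zeta B\big)\big(1+\theta\eta(B-2\zeta)\big)=\tfrac14\big(1+\tfrac12\zeta B-\tfrac32\theta\zeta\eta\big).$$

Their average over $\zeta$ is $1/4$. A lane with only one possession thus has the same law under $Q_\theta$ and $Q_0$.

Given $\zeta$, the $\chi^2$-divergence of one possession under $\theta$ from one under $0$ is $\theta^2E(B-2\zeta)^2=3\theta^2$. This bounds the Kullback–Leibler divergence. By convexity, a lane with $K\ge2$ possessions contributes a divergence of at most $3\theta^2K$.

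The lanes are independent given the assignment of possessions to lanes. A possession shares its lane with probability at most $2\rho$. Hence $\mathrm{KL}(Q_\theta\|Q_0)\le6\theta^2n\rho$. Pinsker's inequality and the triangle inequality bound the total variation distance between $Q_\theta$ and $Q_{-\theta}$ by $2\sqrt{3\theta^2n\rho}$. By (8), the average error probability of any rule is at least

$$\tfrac12-\sqrt{3\theta^2n\rho}\ge\tfrac12-\sqrt{243\cdot24}\;\delta\sqrt V\ge\tfrac12-77\,\delta\sqrt V .$$

For at least one chain, the error probability is no smaller than this average. ∎

### 4.3 Refining the grid on a continuous pitch

*Proof of Theorem 3.* All implied constants depend only on the game. The densities are bounded above and away from zero, so each action ends the possession with probability bounded away from zero. It follows that $N\asymp n$, that $p_s\asymp N_s/n\asymp1/M$, and that $EL_{is}^2=O(1/M)$. The functions $v(x)$ and $\delta(x)$ are Lipschitz, and $\min_x\delta(x)>0$.

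Put $h=M^{-1/2}$. Let $u(s)$ be the value of $v$ at the center of $s$, with $u=v$ at the terminal states. By passing to subsequences, part 1 reduces to the first two cases below.

*The case $M\le N^{2/3}$.* Put $D_s=\sum_{e^-=s}C_e\Delta u(e)$. For each action, $\Delta u$ differs by $O(h)$ from the martingale difference $v(y)-v(x)$. Hence

$$E\sum_s|D_s|\le\sum_s\sqrt{N_s}+O(hN)\le\sqrt{MN}+O(hN)=o(n).$$

Let $\varepsilon=\hat v-u$ on occupied cells and $\varepsilon=0$ elsewhere. Equation (1) reads $C_s\varepsilon(s)=\sum_{e^-=s}C_e\varepsilon(e^+)+D_s$. The count $C_s$ is the number of arrivals in $s$ plus the number $J_s$ of possessions starting there. Taking absolute values and summing over $s$ therefore gives

$$\sum_sJ_s|\varepsilon(s)|\le\sum_s|D_s|=o_P(n).$$

Both $J_s$ and $C_s$ have mean of order $n/M$ and variance $O(n/M)$. Their absolute deviations from their means thus sum to $O_P(\sqrt{nM})=o_P(n)$. Since $|\varepsilon|\le1$, it follows that $\sum_sC_s|\varepsilon(s)|=o_P(n)$.

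Consequently, $\hat R$ differs by $o_P(n)$ from the sum of $v(y)-v(x)$ over the player's actions. By the law of large numbers, this sum divided by $n$ converges to a constant, which is positive because $\delta(x)>0$.

*The case $N^{2/3}\le M=o(N^2)$.* Here the gridded data turn out to be indistinguishable from a Markov chain. Let $F(x;a,r)$ be the probability, from position $x$, of label $a$ and destination $r$, a cell or terminal state. Define a grid chain whose transition probability $P(s;a,r)$ is the uniform average of $F(x;a,r)$ over $x\in s$. Give it the true distribution of the starting cell.

Condition on the gridded history of a true possession up to an arrival or start in $s$. The density of the exact position is then proportional on $s$ to the starting density, or to a mixture of functions $f(x';a',\cdot)$. Its ratio $\psi$ to the uniform density on $s$ is therefore $1+O(h)$. Likewise, $g(x)=F(x;a,r)/P(s;a,r)=1+O(h)$ on $s$. Both $\psi$ and $g$ have uniform average one. The conditional probability of $(a,r)$ is thus

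$$P(s;a,r)\operatorname{avg}_s(\psi g)=P(s;a,r)\big(1+\operatorname{avg}_s[(\psi-1)(g-1)]\big)=P(s;a,r)\big(1+O(h^2)\big).$$

The conditional $\chi^2$-divergence per action is $O(h^4)$. By the chain rule, the Kullback–Leibler divergence of all gridded data from $n$ possessions of the grid chain is $O(N/M^2)\to0$. By Pinsker's inequality, it suffices to treat the grid chain.

In that chain, $\|T\|_\infty$ is bounded away from one and $\tau_s^2$ is bounded away from zero. The function $u$ solves its Expected Threat equations up to $O(h)$, so its true values are $u+O(h)$. Its advantage in a cell is therefore $\delta(x)+O(h)$, with $x$ the center of the cell. Now (2) gives $P(\hat R\le0)=O(1/n+M/n^2)\to0$.

*The case $M/N^2\to\infty$.* The probability that two different possessions share a cell is at most $n^2\sum_sp_s^2=O(n^2/M)\to0$. If no cell is shared, the solution of (1) equals $Y_i$ on every cell of possession $i$. All action values are then zero. ∎

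## 5 Rule of thumb

Theorem 1 shows that a cell loses a fraction $1-\rho_s\le1/(np_s)$ of its expected contribution to a rating. The number $np_s$ is estimated by counting the possessions that pass through the cell. This suggests the following rule of thumb: *to rate players, refine the grid only while each cell that matters is visited by at least 20 possessions on average.* Each of these cells then loses at most 5% of its contribution.

Most of the remaining bias can be removed with Quenouille's half-sample correction [17]. For even $n\ge4$, split the possessions into two equal halves. Let $\hat R'$ and $\hat R''$ be the ratings obtained by fitting and rating within each half, and put $\tilde R=2\hat R-\hat R'-\hat R''$. With $z_s=(1-p_s)^{n/2}$, Theorem 1 gives

$$E\tilde R=\sum_s\Big(1-\frac{2z_s(1-z_s)}{np_s}\Big)N_s\gamma_s .$$

The halves are independent, and each has effective number of actions at most $V/2$. Minkowski's inequality therefore gives $\operatorname{Var}(\tilde R)\le108\,V$. Table 1 shows the bias of both ratings.

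| Possessions through the cell, $np_s$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Ordinary rating | 63% | 43% | 20% | 10% | 5% |
| Corrected rating | 48% | 23% | 3.0% | 0.13% | <0.001% |

*Table 1: Fraction of the expected contribution of a cell that is lost, in the limit of small $p_s$.*

The noise in the rating of an average player can also be computed on any grid. Suppose that, given the origin of an action, its destination is independent of whether the player takes it. Given the ball movements, the player labels are then independent with means $\pi_s$. By (1), the rating has conditional mean zero and conditional variance $\sum_eC_e\,\pi_{e^-}(1-\pi_{e^-})\,\Delta\hat v(e)^2$. Applying (1) again and telescoping along each possession gives

$$\sum_eC_e\,\Delta\hat v(e)^2=\sum_eC_e\big(\hat v(e^+)^2-\hat v(e^-)^2\big)\le\sum_iY_i .$$

The conditional standard deviation is thus at most $\sqrt{\max_s\pi_s\cdot(\text{number of goals})}$. Because goals are rare, this is a more useful error bar for an average player than the worst-case bound $12V$.

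As an illustration, take the example in [4] with $N=2{,}480{,}000$ events, where the maximal error criterion selects a $13\times10$ grid. Averaged over events, the lost fraction is $\sum_sN_s(1-\rho_s)/N\le GM/N$. For a $64\times48$ grid and an illustrative value $G=2$, this is below 0.25%. The loss can be much larger in rarely visited cells near the goal, so the rule should be checked cell by cell. Unequal shrinkage can also change the order of players who operate in different areas.

These conclusions assume that the position of the ball determines the distribution of the next action, including who takes it, and they have not been tested on match data. The criterion in [4] remains the relevant one when the value of every cell must be accurate. For player ratings, the cost of a fine grid is a shrinkage that can be computed and largely corrected.

## References

[1] S. Rudd. A framework for tactical analysis and individual offensive production assessment in soccer using Markov chains. New England Symposium on Statistics in Sports, 2011.

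[2] K. Singh. Introducing Expected Threat (xT). Blog post, 2018.

[3] M. Van Roy, P. Robberechts, T. Decroos and J. Davis. Valuing on-the-ball actions in soccer: a critical comparison of xT and VAEP. AAAI Workshop on AI in Team Sports, 2020.

[4] K. W. van Arem, J. Söhl, M. Bruinsma and G. Jongbloed. The trade-off between model flexibility and accuracy of the Expected Threat model in football. arXiv:2511.09457, 2025.

[5] D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. arXiv:2301.13289, 2023.

[6] V. F. Farias, A. A. Li, T. Peng and A. Zheng. Markovian interference in experiments. arXiv:2206.02371, 2022.

[7] T. Guan, Y. Zhou and H. Wang. Model-estimation error and the reliability of model-derived player metrics: evidence from soccer and basketball. arXiv:2612.33974, 2026.

[8] N. Mantel and W. Haenszel. Statistical aspects of the analysis of data from retrospective studies of disease. *Journal of the National Cancer Institute* 22, 1959.

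[9] N. Breslow. Odds ratio estimators when the data are sparse. *Biometrika* 68, 1981.

[10] Z. Zeng, S. Balakrishnan, Y. Han and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

[11] S. Grünewälder and K. Obermayer. The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Machine Learning* 83, 2011.

[12] P. Diaconis and D. Freedman. De Finetti's theorem for Markov chains. *Annals of Probability* 8, 1980.

[13] A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

[14] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[15] W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics* 6, 1978.

[16] J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 2009.

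[17] M. H. Quenouille. Approximate tests of correlation in time-series. *Journal of the Royal Statistical Society, Series B* 11, 1949.
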